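# Interchangeability of Nondeterministic and Stochastic Services for LTL$_f$ Task Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when one service can be exchanged for another in the task-oriented Roman Model of De Giacomo, Favorito and Silo, whatever the partner services and the LTL$_f$ task. For nondeterministic services, the answer is a variant of alternating simulation. Our main result concerns stochastic services, where the orchestrator first maximizes the probability of success and then minimizes the expected cost conditioned on success. Two such services are interchangeable exactly when they have the same optimal value for reaching a final state and, unless that value is zero, their normal forms are related by a *two-level bisimulation*. This relation compares probabilities on fine classes and costs on coarse ones, and is computable in polynomial time.

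For stochastic services that start in a final state, we also give polynomial-time algorithms for two further problems: finding a smallest interchangeable service (costs may depend on outcomes), and comparing whole communities in which no two services share an action. Comparing stochastic communities with shared actions is undecidable, and so is comparing two stochastic services without partners. Our main lemma also proves, for finite processes, a conjecture of Bernardo, Sangiorgi and Vignudelli on testing without copying.

## 1 Introduction

In the Roman Model [2], services are finite-state machines, and an orchestrator distributes actions among them. De Giacomo, Favorito and Silo [1] introduced a task-oriented version. The orchestrator must produce an action sequence that satisfies a formula of Linear Temporal Logic on finite traces (LTL$_f$), and must leave every service in a final state. With stochastic services, it maximizes the probability of success, and then minimizes the expected cost conditioned on success.

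Suppose that a provider offers a replacement for one of our services. We may not know which tasks we will face, or which other services will be present. *Can we certify that the replacement will never change the optimal result?*

Probabilistic bisimilarity with equal costs is sufficient, but three features of [1] make it far from necessary. Tasks mention only actions, every service must finish, and costs count only in successful runs. Hence risks and charges can be moved along a service without being noticed. At the same time, the orchestrator sees the states of the services and adapts to them, so comparing action sequences is not enough.

We answer the question exactly. We normalize each state of a stochastic service by its optimal value for reaching a final state, and then compute two nested bisimulations. The coarser one ignores costs. The finer one compares transition probabilities on its own classes, but costs *only on the classes of the coarser one*. The two levels come from the lexicographic objective: an orchestrator never gives up probability to save cost.

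Our results for stochastic services are the following.

- Two services are interchangeable iff their initial values agree and, when these are nonzero, their initial states are related by the finer bisimulation. This is decidable in polynomial time. Every difference can be exposed by one stateless partner (Theorem 2).
- If the initial state is final, a smallest interchangeable service, with outcome-dependent costs, is computable in polynomial time (Theorem 3).
- For communities with final initial states and no shared actions, interchangeability is decidable in polynomial time, although the product can be exponentially large (Theorem 4).
- The problem is undecidable for two services with shared actions against one service. It is also undecidable whether two services, used alone, have the same value on every task (Theorem 5).

The proof of Theorem 2 also shows that may and must testing without copying characterize bisimilarity of finite reactive probabilistic processes (Theorem 6), as conjectured in [7]. We begin with nondeterministic services (Theorem 1), where standard techniques suffice.

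## 2 Preliminaries

**Tasks.** As in [1], exactly one action occurs at each instant, and the empty word $\langle\rangle$ may satisfy a task. The languages definable in LTL$_f$ are the star-free ones [3], so we identify a *task* with a star-free language $L$ of action words. Finite languages and languages $B^*$ are tasks. Tasks are closed under Boolean operations, concatenation, injective renaming, and inverse images under the erasure of a set of actions.

**Services and orchestrators.** A service has a finite set of states $\Sigma$, a finite set of actions $A$, an initial state $\sigma_0$, final states $F$, and transitions. Omitted transitions lead to a non-final sink. We say that the service then *crashes*, and we do not count the sink as a state.

A *community* is a finite multiset of services, and $\mathcal C+\mathcal D$ is the union of two communities. A *configuration* gives a state to each service. It is *final* if all these states are final. A *move* $(a,i)$ delegates action $a$ to a service $i$ that has $a$ in its alphabet, and only that service changes state. An *orchestrator* maps histories to moves. A history is *successful* for $L$ if its action word is in $L$ and its last configuration is final.

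A *position* consists of a configuration and a state of a DFA for $L$. It is a *target* if the configuration is final and the DFA state is accepting. We use the problem definitions of [1], but not its NFA-based solution technique. The DFA appears only in proofs.

**Dual numbers.** Let $\mathbb K=\mathbb Q[\varepsilon]/(\varepsilon^2)$. We order the elements $x+y\varepsilon$ lexicographically by $(x,y)$, and write $\operatorname{Re}(x+y\varepsilon)=x$. The elements with positive real part form a multiplicative group $\mathbb G$. Multiplication by an element of $\mathbb G$ is strictly increasing on $\mathbb K$. We put $\mathbb G_0=\mathbb G\cup\{0\}$.

A probability $p$ and a cost $J$ are represented by $p(1-\varepsilon J)$, as in the expectation semiring [8]. Multiplying such numbers multiplies the probabilities and adds the costs. A larger number means a larger probability, or the same probability and a smaller cost.

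## 3 Interchangeability of Nondeterministic Services

### 3.1 Nondeterministic Services Framework

Here each action has a nonempty set of outcomes in each state, and an adversary chooses among them. A community *realizes* $L$ if some orchestrator makes every execution pass through a successful history.

Write $\mathcal C\sqsubseteq\mathcal C'$ if, for all communities $\mathcal D$ of *partners* and all tasks $L$, whenever $\mathcal C+\mathcal D$ realizes $L$, so does $\mathcal C'+\mathcal D$. Two communities are *interchangeable* if this holds in both directions.

### 3.2 Nondeterministic Services Solution Technique

A configuration of $\mathcal C$ is *live* if an orchestrator can force a final configuration from it. A move is *safe* at a configuration if all its outcomes are live.

Let $\preceq$ be the largest relation from live configurations of $\mathcal C$ to configurations of $\mathcal C'$ such that $c\preceq c'$ implies:

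1. if $c$ is final, then $c'$ is final;
2. for every move $(a,i)$ safe at $c$, there is a move $(a,j)$ at $c'$ such that each of its outcomes $d'$ satisfies $d\preceq d'$ for some outcome $d$ of $(a,i)$ at $c$.

This is alternating simulation [5] after removing the unsafe moves.

**Theorem 1.** *Let $c_0,c_0'$ be the initial configurations. Then $\mathcal C\sqsubseteq\mathcal C'$ iff $c_0$ is not live or $c_0\preceq c_0'$.*

*Proof.* ($\Leftarrow$) Let $r$ collect the DFA state and the states of the partners. We claim that, if $(c,r)$ is won within $k$ steps, then $c$ is live and $(c',r)$ is won within $k$ steps whenever $c\preceq c'$. For targets, use condition 1. A first move delegated to a partner can be copied. A first move delegated to $\mathcal C$ is safe by induction, and condition 2 supplies a reply. This proves the claim by induction on $k$.

($\Rightarrow$) Take a partner with states $o,o_1,o_2$, where $o$ is initial and is the only final state. Its actions are fresh. The action $\mathit{toss}$ leads from $o$ to $o_1$ or $o_2$, and $b_i$ leads from both $o$ and $o_i$ to $o$.

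Let $W(L)$ be the set of configurations of $\mathcal C$ or $\mathcal C'$ from which $L$ is realizable with this partner. Then
$$W(b_1L_1\cup b_2L_2)=W(L_1)\cup W(L_2),$$
$$W(\mathit{toss}\,(b_1L_1\cup b_2L_2))=W(L_1)\cap W(L_2).$$
Every live $d$ belongs to $W(A^*)$, where $A$ is the alphabet of $\mathcal C$. Hence there is a least set $W_d$ of the form $W(L)$ containing $d$.

Relate $d$ to the configurations of $\mathcal C'$ in $W_d$. The task $\{\langle\rangle\}$ gives condition 1. For condition 2, choose $L$ such that $W(L)$ is the union of the $W_d$ over the outcomes $d$ of the safe move. Then $c\in W(aL)$, so $c'\in W(aL)$, which gives the reply. Finally, if $c_0$ is live, $\mathcal C\sqsubseteq\mathcal C'$ implies $c_0'\in W_{c_0}$. ∎

**Computational cost.** Liveness and $\preceq$ are fixpoints over configurations. Interchangeability is thus decidable in polynomial time for two services, and in exponential time for arbitrary communities.

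## 4 Interchangeability of Stochastic Services

### 4.1 Stochastic Services Framework

A stochastic service has rational transition probabilities $P(\sigma,a,\sigma')$ and rational costs $C(\sigma,a,\sigma')>0$. Any missing probability is the probability of a crash. In [1], costs do not depend on $\sigma'$. Our results also hold under that restriction, except that the service built in Theorem 3 may need outcome-dependent costs.

Let $p$ be the maximal probability of success. Among the orchestrators attaining $p$, let $J$ be the least expected cost up to the first success, conditioned on success. The *value* is
$$\operatorname{val}(\mathcal C,L)=p(1-\varepsilon J),$$
and is $0$ if $p=0$. The optimum is attained by a memoryless policy on positions, and is computable in time polynomial in the size of the MDP of positions. One first solves maximal reachability, and then a stochastic shortest path problem; see [4] for unit costs and [1] for positive costs.

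**Problem 1 (Interchangeability).** *Given stochastic communities $\mathcal C,\mathcal C'$, decide whether $\mathcal C\equiv\mathcal C'$, that is, whether*
$$\operatorname{val}(\mathcal C+\mathcal D,L)=\operatorname{val}(\mathcal C'+\mathcal D,L)$$
*for every stochastic community $\mathcal D$ and every task $L$.*

Partners may have new actions, and may also share actions with $\mathcal C$ and $\mathcal C'$. By definition, $\equiv$ is preserved when the same services are added to both sides. We identify a service with its singleton community.

Give each transition the *weight* $w=P\,(1-\varepsilon C)$. The value of an orchestrator is the sum, over the histories that succeed for the first time, of the products of their weights. Splitting off the first move shows that the optimal values $V$ of the positions satisfy $V=\mathcal BV$, where
$$(\mathcal BU)(s)=\begin{cases}1&\text{if $s$ is a target},\\ \max_m\sum_{s'}w(s,m,s')\,U(s')&\text{otherwise.}\end{cases}$$
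Here $m$ ranges over moves, and an empty maximum is $0$. Since costs are positive, $\sum_{s'}w(s,m,s')<1$.

Lexicographic inequalities do not pass to limits, so we need a direct comparison principle.

**Lemma 1.** *Let $U,U'$ map positions to $\mathbb G_0$. If $U\le\mathcal BU$ and $U'=\mathcal BU'$, then $U\le U'$. In particular, $V$ is the only fixpoint of $\mathcal B$.*

*Proof.* Suppose that $U'(s)=0<U(s)$ for some $s$, and choose such an $s$ with $U(s)$ maximal. It is not a target, so some move gives $U(s)\le\sum wU(s')$. All successors under this move have $U'(s')=0$, and hence $U(s')\le U(s)$. This gives $U(s)\le(\sum w)U(s)<U(s)$, a contradiction.

So $U$ vanishes wherever $U'$ does. Suppose that the largest ratio $\lambda=U(s)/U'(s)$ exceeds $1$. Among the positions attaining it, choose $s$ with $U'(s)$ maximal. Again $s$ is not a target, and for some move
$$\lambda U'(s)=U(s)\le\sum wU(s')\le\lambda\sum wU'(s')\le\lambda U'(s).$$
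Equality holds throughout. Thus every successor either attains $\lambda$ or has $U'(s')=0$, and in both cases $U'(s')\le U'(s)$. Then $U'(s)=\sum wU'(s')<U'(s)$, a contradiction. ∎

### 4.2 Stochastic Services Solution Technique

We first compare two services $\mathcal S,\mathcal S'$, with initial states $\sigma_0,\sigma_0'$. We treat their disjoint union as one service, with alphabet $A$ and final states $F$. The technique has five steps.

**Step 1.** For each state $\sigma$, compute the value
$$h(\sigma)=p(\sigma)(1-\varepsilon J(\sigma))$$
of the service alone, started in $\sigma$, for the task $A^*$. This is the value of reaching a final state by any means, so $h=1$ on $F$. Call $\sigma$ *live* if $p(\sigma)>0$, and *dead* otherwise.

**Step 2.** On live states, define the *normal form* by
$$\hat w(\sigma,a,\sigma')=w(\sigma,a,\sigma')\frac{h(\sigma')}{h(\sigma)}=\hat P(\sigma,a,\sigma')\bigl(1-\varepsilon\hat C(\sigma,a,\sigma')\bigr),$$
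where
$$\hat P=P\,\frac{p(\sigma')}{p(\sigma)},\qquad \hat C=C+J(\sigma')-J(\sigma).$$
The first formula is a Doob transform, which [4] applies to probability-optimal actions. The second is potential-based shaping [9]. We keep all actions, because a task may require a suboptimal one.

For a set $K$ of live states, put
$$\hat P(\sigma,a,K)=\sum_{\sigma'\in K}\hat P(\sigma,a,\sigma'),\qquad \hat E(\sigma,a,K)=\sum_{\sigma'\in K}\hat P(\sigma,a,\sigma')\hat C(\sigma,a,\sigma').$$

**Step 3.** A *bisimulation* is an equivalence on live states that separates final from non-final states, and in which related states agree on $\hat P(\cdot,a,K)$ for every action $a$ and every class $K$. Compute the coarsest bisimulation $\approx$.

**Step 4.** Compute the coarsest bisimulation $\sim$ in which related states also agree on $\hat E(\cdot,a,K)$ for every action $a$ and every **$\approx$-class** $K$. It refines $\approx$.

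**Step 5.** Accept iff $h(\sigma_0)=h(\sigma_0')$ and, when this value is nonzero, $\sigma_0\sim\sigma_0'$.

We now prove correctness. Call a $\mathbb K$-valued function $u$ on live states *compatible* if $u$ is constant on $\sim$-classes and $\operatorname{Re}u$ is constant on $\approx$-classes. Write
$$(\hat W_au)(\sigma)=\sum_{\sigma'}\hat w(\sigma,a,\sigma')u(\sigma'),$$
and define $W_a$ likewise from $w$.

**Lemma 2.** *Compatible functions are closed under $\mathbb K$-linear combinations, pointwise maxima, and each $\hat W_a$.*

*Proof.* Linear combinations are immediate, and $\operatorname{Re}$ commutes with maxima. For compatible $u=u_0+\varepsilon u_1$, let $K$ range over $\approx$-classes and $H$ over $\sim$-classes. Then
$$(\hat W_au)(\sigma)=\sum_K\hat P(\sigma,a,K)u_0(K)+\varepsilon\Bigl(\sum_H\hat P(\sigma,a,H)u_1(H)-\sum_K\hat E(\sigma,a,K)u_0(K)\Bigr).$$
The first sum is constant on $\approx$-classes, and the other two are constant on $\sim$-classes. ∎

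**Lemma 3.** *Fix any partners and any task, and let $r$ collect the DFA state and the states of the partners. Then $V(\sigma,r)=0$ for dead $\sigma$, and $v_r(\sigma)=V(\sigma,r)/h(\sigma)$ is compatible.*

*Proof.* A successful history takes the service to a final state, which gives the first claim.

Call $U$ *good* if it vanishes when $\sigma$ is dead and every $u_r=U(\cdot,r)/h$ is compatible. If $U$ is good, so is $\mathcal BU$. Indeed, whether $(\sigma,r)$ is a target depends only on $r$ and the $\approx$-class of $\sigma$, and at targets $\mathcal BU/h=1$. Elsewhere, $\mathcal BU/h$ is a maximum of terms of two kinds. Moves delegated to our service give $\hat W_au_{r'}$. Moves delegated to partners give linear combinations of the $u_{r'}$ with coefficients independent of $\sigma$. Lemma 2 applies to both.

Value iteration for maximal reachability gives $\operatorname{Re}V=\lim_k\operatorname{Re}\mathcal B^k0$. Hence $\operatorname{Re}v_r$ is constant on $\approx$-classes. Now put
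$$U(\sigma,r)=h(\sigma)\max_{\tau\sim\sigma}v_r(\tau)$$
for live $\sigma$, and $U(\sigma,r)=0$ for dead $\sigma$. Then $U$ is good and $U\ge V$. If $\tau$ attains the maximum, then
$$\frac{U(\sigma,r)}{h(\sigma)}=\frac{\mathcal BV(\tau,r)}{h(\tau)}\le\frac{\mathcal BU(\tau,r)}{h(\tau)}=\frac{\mathcal BU(\sigma,r)}{h(\sigma)}.$$
Thus $U\le\mathcal BU$. Lemma 1 gives $U=V$. ∎

For the converse, we use very weak partners. A *stateless partner* has one state, which is final. Its actions are fresh, and each has a positive cost and a fixed probability of crashing. Let $\mathcal X$ be the set of functions
$$\sigma\longmapsto\lambda\cdot\operatorname{val}(\mathcal S_\sigma+\mathcal T,L),$$
where $\mathcal S_\sigma$ is our service started in $\sigma$, $\mathcal T$ is a stateless partner, $L$ is a task, and $\lambda\in\mathbb G$.

**Lemma 4.** *The set $\mathcal X$ contains $h$ and $\mathbf 1_F$, and is closed under each $W_a$ and under pointwise maxima.*

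*Proof.* The tasks $A^*$ and $\{\langle\rangle\}$ give $h$ and $\mathbf 1_F$. Replacing $L$ by $aL$ applies $W_a$.

For maxima, take $(\lambda_i,\mathcal T_i,L_i)$ for $i=1,2$. We may assume that the two partners have disjoint alphabets, and that $L_i$ uses only the actions of our service and of $\mathcal T_i$. Choose $\kappa\in\mathbb G$ such that
$$\lambda_i/\kappa=\pi_i(1-\varepsilon c_i),\qquad 0<\pi_i\le1,\quad c_i>0.$$
Any $\kappa=N(1+N\varepsilon)$ with $N$ large will do. Merge the partners, and add actions $b_i$ with survival probability $\pi_i$ and cost $c_i$. The value of $b_1L_1\cup b_2L_2$, multiplied by $\kappa$, is the required maximum. ∎

The next lemma is the source of the two levels.

**Lemma 5.** *Let $X$ be finite. Let $Y\subseteq\mathbb G_0^X$ contain the constant $1$ and be closed under pointwise maxima and multiplication by $\mathbb G$. Write $\sigma\sim_Y\tau$ if all $y\in Y$ agree at $\sigma$ and $\tau$, and $\sigma\approx_Y\tau$ if all their real parts agree. Then the $\mathbb K$-span $M$ of $Y$ contains $\varepsilon\mathbf 1_H$ for each $\sim_Y$-class $H$, and $\mathbf 1_K$ for each $\approx_Y$-class $K$.*

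*Proof.* Choose $y_1,\dots,y_k\in Y$ that induce both equivalences. Replace each $y_j$ by its maximum with a positive rational below all its nonzero real parts. This preserves the equivalences and makes all values invertible. For $\sigma\in X$, let
$$z=\max\bigl(1,\ y_1/y_1(\sigma),\ \dots,\ y_k/y_k(\sigma)\bigr)\in Y.$$

We have $z(\tau)=1$ exactly on the set
$$I_\sigma=\{\tau: y_j(\tau)\le y_j(\sigma)\text{ for all }j\}.$$
For a small rational $\eta>0$, all other values of $z$ exceed $1+\eta\varepsilon$. Hence
$$\max(z,1+\eta\varepsilon)-z=\eta\varepsilon\mathbf 1_{I_\sigma}\in M.$$
The sets $I_\sigma$ are the principal down-sets of a partial order on the $\sim_Y$-classes. Induction along that order gives $\varepsilon\mathbf 1_H\in M$ for every class $H$.

Similarly, $\operatorname{Re}z(\tau)=1$ exactly on
$$I'_\sigma=\{\tau:\operatorname{Re}y_j(\tau)\le\operatorname{Re}y_j(\sigma)\text{ for all }j\}.$$
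For small $\eta>0$,
$$\max(z,1+\eta)-z=\eta\mathbf 1_{I'_\sigma}+\varepsilon u,$$
where $u$ is constant on $\sim_Y$-classes. We already know that $\varepsilon u\in M$, so $\mathbf 1_{I'_\sigma}\in M$. Induction along the corresponding order on $\approx_Y$-classes finishes the proof. ∎

**Theorem 2.** *For stochastic services $\mathcal S,\mathcal S'$, the following are equivalent:*

1. *$\mathcal S\equiv\mathcal S'$.*
2. *They have the same value on every task with every stateless partner.*
3. *$h(\sigma_0)=h(\sigma_0')$ and, if this value is nonzero, $\sigma_0\sim\sigma_0'$.*

*If only success probabilities are compared, the same holds with $p$ and $\approx$ in place of $h$ and $\sim$. Both criteria are decidable in polynomial time.*

*Proof.* Lemma 3 gives (3) $\Rightarrow$ (1), and (1) $\Rightarrow$ (2) is immediate.

Let $Y=\{x/h:x\in\mathcal X\}$, restricted to live states. By Lemma 4, it satisfies the hypotheses of Lemma 5 and contains $\mathbf 1_F$. Functions in $\mathcal X$ vanish on dead states, so $\hat W_a(x/h)=(W_ax)/h$. Therefore $Y$, and hence its span $M$, is closed under $\hat W_a$. Every member of $M$ is constant on $\sim_Y$-classes, and its real part is constant on $\approx_Y$-classes.

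For an $\approx_Y$-class $K$, Lemma 5 gives
$$\hat W_a\mathbf 1_K=\hat P(\cdot,a,K)-\varepsilon\hat E(\cdot,a,K)\in M.$$
The real part shows that $\approx_Y$ is a bisimulation, so it refines $\approx$. The other part shows that $\hat E(\cdot,a,K)$ is constant on $\sim_Y$-classes. By summation, this also holds when $K$ is an $\approx$-class.

For a $\sim_Y$-class $H$, we have
$$\hat W_a(\varepsilon\mathbf 1_H)=\varepsilon\hat P(\cdot,a,H)\in M.$$
Thus $\sim_Y$ is a bisimulation that meets the condition of Step 4, so it refines $\sim$. Together with Lemma 3, this proves
$$\sim_Y\;=\;\sim\qquad\text{and}\qquad\approx_Y\;=\;\approx.\tag{$*$}$$

Under (2), every member of $\mathcal X$, including $h$, agrees at $\sigma_0$ and $\sigma_0'$. Then $(*)$ gives (3). Taking real parts gives the statement about probabilities.

Steps 1 and 2 take polynomial time. Steps 3 and 4 are two runs of partition refinement [11], the second starting from the partition by finality and by the numbers $\hat E(\cdot,a,K)$. ∎

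### 4.3 Smallest Services and Whole Communities

**Theorem 3.** *Let $\mathcal S$ have a final initial state, and let $N$ be the number of $\sim$-classes that contain a reachable live state. Every service interchangeable with $\mathcal S$ has at least $N$ states. One with exactly $N$ states, and with outcome-dependent costs, is computable in polynomial time.*

*Proof.* If $\mathcal S'\equiv\mathcal S$, their initial states are related by $\sim$. Induction along transitions of positive probability shows that each of the $N$ classes contains a state of $\mathcal S'$.

For the construction, discard dead and unreachable states. In each class $H$, choose $\sigma_H$ minimizing $J$. Put
$$p_H=\max_{\sigma\in H}p(\sigma),\qquad g(H)=p_H\bigl(1-\varepsilon J(\sigma_H)\bigr).$$
The new states are the classes, with the inherited initial and final states, and with weights
$$w'(H,a,H')=\frac{g(H)}{g(H')}\sum_{\sigma'\in H'}\hat w(\sigma_H,a,\sigma').$$

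We check that these weights describe a service. Choose $\sigma\in H$ with $p(\sigma)=p_H$. Since $\sigma\sim\sigma_H$,
$$\operatorname{Re}w'(H,a,H')=\sum_{\sigma'\in H'}P(\sigma,a,\sigma')\,\frac{p(\sigma')}{p_{H'}}.$$
These numbers sum to at most $1$ over $H'$. The cost of a nonzero weight is a weighted average of the numbers
$$C(\sigma_H,a,\sigma')+J(\sigma')-J(\sigma_{H'}),\qquad\sigma'\in H',$$
all of which are positive.

On final classes, $g=1$. On any other class,
$$\max_a\sum_{H'}w'(H,a,H')g(H')=g(H)\max_a\sum_{\sigma'}\hat w(\sigma_H,a,\sigma')=g(H),$$
by the fixpoint equation for $h$. By Lemma 1, $g$ is the function $h$ of the new service. Its normalized weights are therefore $\sum_{\sigma'\in H'}\hat w(\sigma_H,a,\sigma')$.

Adding the new state $H$ to each class $H$ thus gives a bisimulation on the union of the two services, and it meets the condition of Step 4. Both initial values are $1$, so Theorem 2 applies. ∎

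Call a community *separated* if its services have final initial states and pairwise disjoint alphabets. Each action then has at most one delegate, so the product of the community is a single, equivalent service. We can avoid building this product when it is large.

**Theorem 4.** *Interchangeability of two separated communities is decidable in polynomial time.*

*Proof.* **One service against a community.** Let $\mathcal S$ have a final initial state, and let $\{\mathcal S_1,\dots,\mathcal S_n\}$ be separated. Minimize each $\mathcal S_i$ by Theorem 3, obtaining $N_i$ states. All $\prod_iN_i$ configurations are reachable and live. We claim that no two of them are related by $\sim$ in the product.

First, values of independent problems multiply. In each factor, every move satisfies $\sum wV(s')\le V(s)$. At a position that is not a target, some factor is not at a target, and its best move gives equality. Thus the product of the value functions is a fixpoint of $\mathcal B$, and Lemma 1 applies. In particular, the product service has $h=\prod_ih_i$.

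Suppose that two configurations differ in component $i$. By $(*)$, some stateless partner and task $L$ give different normalized values $x/h_i$ at these two component states. Consider the task requiring that the word belongs to $L$ once the actions of the other components are erased. Its value is $x(\sigma_i)\prod_{j\ne i}h_j(\sigma_j)$. After division by $h$, it distinguishes the two configurations. Lemma 3 gives the claim.

If $\prod_iN_i$ exceeds the number of states of $\mathcal S$, the answer is negative by Theorem 3. Otherwise the product has polynomial size, and we apply Theorem 2.

**Two communities.** Let $\mathcal C=\{\mathcal S_i\}_i$ and $\mathcal C'=\{\mathcal S'_j\}_j$, with alphabets $A_i$ and $B_j$. We may assume that $\bigcup A_i=\bigcup B_j$, by adding one-state final services that crash on the missing actions.

Write $\mathcal C|B$ for the result of deleting the actions outside $B$ from every service. Restriction preserves $\equiv$. To see this, give fresh names to the partners' actions outside $B$, and let the task forbid the original actions outside $B$. Moreover, $\mathcal C|A_i\equiv\mathcal S_i$, since the other services stay in their final initial states.

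We claim that $\mathcal C\equiv\mathcal C'$ iff
$$\mathcal S_i\equiv\mathcal C'|A_i\ \text{ for all }i,\qquad\text{and}\qquad\mathcal S'_j\equiv\{\mathcal S'_j|A_i\}_i\ \text{ for all }j.$$
These conditions make both communities interchangeable with $\mathcal E=\{\mathcal S'_j|A_i\}_{i,j}$. Conversely, if $\mathcal C\equiv\mathcal C'$, restriction to $A_i$ gives the first family of conditions. Hence $\mathcal C'\equiv\mathcal C\equiv\mathcal E$, and restriction to $B_j$ gives the second. Each condition is an instance of the first case. ∎

### 4.4 Limits of the Technique

We use the following classical result [13, 14]. Given a probabilistic automaton with rational stochastic matrices, it is undecidable whether some word $u$ has acceptance probability $\Pr(u)>1/2$. Complementing the accepting states gives the same statement for $\Pr(u)<1/2$. Let the automaton have initial state $q_0$ and alphabet $B=\{0,\dots,k-1\}$, with $k\ge2$.

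**Theorem 5.** *The following problems are undecidable for stochastic services $\mathcal S,\mathcal S'$, even with unit costs:*

- *(a) whether $\{\mathcal S,\mathcal S'\}\equiv\{\mathcal S'\}$, where the services may share actions, even if their initial states are final;*
- *(b) whether $\operatorname{val}(\mathcal S,L)=\operatorname{val}(\mathcal S',L)$ for all tasks $L$, with no partners.*

*Proof of (a).* Both services have alphabet $B\cup\{s,\#\}$.

The service $\mathcal S$ has final states $\mathit{idle}$ (initial) and $\mathit{done}$, and a non-final state $\mathit{busy}$. The action $s$ leads from $\mathit{idle}$ to $\mathit{busy}$, and letters of $B$ loop on $\mathit{busy}$. The action $\#$ leads from $\mathit{busy}$ to $\mathit{done}$ with probability $1/2$. Everything else crashes.

The service $\mathcal S'$ moves on $s$ from a new initial state to $q_0$, and then follows the automaton on $B$. From non-accepting automaton states, $\#$ leads to a state $\mathit{no}$. All remaining transitions lead to an absorbing state $\top$. Every state except $\mathit{no}$ is final. Thus $\mathcal S'$ can be non-final only immediately after a word $su\#$, and it is then final with probability $\Pr(u)$.

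If $\Pr(u)<1/2$, the task $\{su\#\}$ distinguishes the two communities.

Assume now that $\Pr(u)\ge1/2$ for all $u$, and fix partners and a task. Adding $\mathcal S$ cannot lower the value, since it may be left unused. Conversely, let $\gamma$ be an optimal orchestrator that has both services. We run $\gamma$ on virtual copies of them, and send every action addressed to either copy to the real $\mathcal S'$. Virtual outcomes are sampled privately, with two exceptions.

- If the first of these actions is $s$, addressed to $\mathcal S'$, the virtual $\mathcal S'$ copies the real one until $\gamma$ addresses $\mathcal S$. At that point, either the action is $s$ and the real service enters $\top$, or the virtual $\mathcal S$ crashes.
- Suppose that the first action is $s$, addressed to $\mathcal S$, and that the word sent becomes $su\#$, with $\#$ also addressed to $\mathcal S$. The virtual $\mathcal S$ then survives with probability $1/(2\Pr(u))$ if the real service is final, and with probability $0$ otherwise. The virtual history has not depended on the real outcomes of $\mathcal S'$, so its survival probability is $1/2$, as required.

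The virtual run has the distribution of a run of $\gamma$. Whenever both virtual services are final, the real one is final. The only remaining case to check is a word $su\#$ with $s$ addressed to $\mathcal S$ and $\#$ to $\mathcal S'$, and then the virtual $\mathcal S$ is still $\mathit{busy}$.

So the real run succeeds whenever the virtual one does, at no greater cost. Either its success probability is larger, or the success events agree almost surely and its conditional cost is no larger. Private randomness only mixes deterministic orchestrators, so it cannot improve on the optimal value. Hence the communities are interchangeable. ∎

*Proof of (b).* Put $f(q)=1/4$ on accepting automaton states and $f(q)=-1/4$ on the others. Add two absorbing states $\circ$ and $\bot$, with $f(\circ)=0$ and $f(\bot)=-1/4$. Let $f_u(q)$ be the expected value of $f$ after reading $u$ from $q$.

The two services share a core with states $(i,q)$, where $i\in B$, and one final state without outgoing transitions. On $a\in B$, the core behaves as follows:

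- with probability $1/(4k)$, it keeps $i$ and advances $q$ according to the automaton;
- with probability $(k-1)/(4k)$, it moves to $(a,\circ)$;
- otherwise, it crashes.

On $\#$, it reaches the final state with probability $(k+i+f(q))/(2k)$, and otherwise crashes. For $u=a_1\cdots a_m$, put $n(u)=\sum_ja_jk^{j-1}$. The word $u\#$ succeeds from $(i,q)$ with probability
$$x_u(i,q)=4^{-m}\cdot\frac{k+k^{-m}\bigl(i+(k-1)n(u)+f_u(q)\bigr)}{2k}.$$

Order words by increasing length, and then by decreasing $n$. This is a well-order, preserved by prefixing a letter. The fraction above lies strictly between $1/4$ and $1$, and $|f_u|\le1/4$. Consequently,
$$u\text{ precedes }v\ \Longrightarrow\ x_u(i,q)>x_v(i,q')\quad\text{for all }i,q,q'.$$
It follows that the value of a task $L$ at $(i,q)$ is $x_u(i,q)(1-\varepsilon(|u|+1))$, where $u$ is the first word with $u\#\in L$, and is $0$ if there is none. Indeed, this function satisfies the fixpoint equation, so Lemma 1 applies.

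Add non-final states $t_1,t_2,t_3$ and actions $s,\mathit{left},\mathit{right}$. From each $t_j$, $\mathit{right}$ leads to $(0,\circ)$. The action $\mathit{left}$ leads from $t_1$ to $(0,q_0)$, from $t_2$ to $(0,\bot)$, and from $t_3$ to each of these with probability $1/2$. From a new non-final initial state, $s$ takes $\mathcal S$ to $t_1$ or $t_2$ with equal probability, and takes $\mathcal S'$ to $t_3$.

Fix a task. Let $\ell_1,\ell_2$ be the values at $(0,q_0)$ and $(0,\bot)$ after $s\,\mathit{left}$. Let $\rho$ be the value at $(0,\circ)$ after $s\,\mathit{right}$. Up to the common factor $(1-\varepsilon)^2$, the services have values
$$\tfrac12\max(\ell_1,\rho)+\tfrac12\max(\ell_2,\rho)\qquad\text{and}\qquad\max\bigl(\tfrac12(\ell_1+\ell_2),\rho\bigr).$$
These differ iff $\rho$ lies strictly between $\ell_1$ and $\ell_2$. By the displayed implication, this requires the first words in the two branches to exist and to be the same word $u$. In that case $\ell_2<\rho$, and $\rho<\ell_1$ iff $\Pr(u)>1/2$. The task $\{s\,\mathit{left}\,u\#,\ s\,\mathit{right}\,u\#\}$ produces this case for any $u$. Thus some task distinguishes the services iff some $u$ has $\Pr(u)>1/2$. ∎

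### 4.5 Testing without Copying

A finite *reactive process* has at most one successor distribution for each state and action. Let $P_a$ be its transition matrix for $a$, with zero rows where $a$ is disabled. Probabilistic bisimilarity [6] is the coarsest equivalence for which every $P_a\mathbf 1_K$, with $K$ a class, is constant on classes.

A *test* is defined inductively. It is either the success symbol $\omega$, or a finite set of pairs $(a,\nu)$, where $\nu$ is a finitely supported distribution over tests. An action may occur in several pairs. We identify a test with its point distribution.

Put $\mathrm{may}(\sigma,\omega)=1$. For any other test $t$, let $\mathrm{may}(\sigma,t)$ be the maximum of
$$\sum_{\sigma',t'}P_a(\sigma,\sigma')\,\nu(t')\,\mathrm{may}(\sigma',t')$$
over the pairs $(a,\nu)\in t$ with $a$ enabled at $\sigma$, and $0$ if there is no such pair. Define $\mathrm{must}$ in the same way, with minima. These tests cannot copy the state of the process.

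**Theorem 6.** *Two states of a finite reactive process are probabilistically bisimilar iff they agree on all may values, iff they agree on all must values.*

*Proof.* Bisimilar states agree on both, by induction on tests.

For the converses, let $X$ be the set of states that enable some action, and let $Z$ be its complement. Let $t_1=\{(a,\omega):a\in A\}$. Define
$$y_t=\mathrm{may}(\cdot,t)\quad(t\ne\omega),\qquad\text{respectively}\qquad y_t=1-\mathrm{must}(\cdot,t)-\mathbf 1_Z\quad(t\supseteq t_1).$$
In both cases, $y_t$ is nonnegative and vanishes on $Z$, and $y_{t\cup t'}=\max(y_t,y_{t'})$. Diverting a fraction $1-\lambda$ of every distribution in $t$ to $\emptyset$, respectively to $\omega$, multiplies $y_t$ by $\lambda$. The function $\mathbf 1_X$ is given by $t_1$, respectively by $t_1\cup\{(a,\emptyset):a\in A\}$.

Apply the proof of Lemma 5 over the reals, with $\varepsilon=0$, to the positive multiples of the $y_t$ on $X$. It shows that the span $M$ of the $y_t$ and the constant $1$ consists of all functions constant on the classes that the $y_t$ induce.

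The space $M$ is closed under each $P_a$. In the first case, it is spanned by the functions $\mathrm{may}(\cdot,t)$, and $P_a\,\mathrm{may}(\cdot,t)=y_{\{(a,t)\}}$. In the second, it is spanned by the functions $1-\mathrm{must}(\cdot,t)$ with $t\supseteq t_1$, and
$$P_a\bigl(1-\mathrm{must}(\cdot,t)\bigr)=y_{t_1\cup\{(a,t)\}}.$$
So in both cases the induced equivalence is a probabilistic bisimulation. ∎

## 5 Example

We adapt the garden bots of [1]. In each bot below, the initial state is the only final state.

**Moving risks and charges.** A bot alternates $\mathit{pluck}$ and $\mathit{empty}$. In one model, these cost $1$ and $5$, and $\mathit{pluck}$ crashes with probability $0.1$. In another, both cost $3$, and $\mathit{empty}$ crashes with probability $0.1$. In both normal forms, $\mathit{pluck}$ has weight $0.9(1-6\varepsilon)$ and $\mathit{empty}$ has weight $1$. The models are interchangeable, although they are not bisimilar even when costs are ignored.

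**Why two levels are needed.** In bots $\mathcal S$ and $\mathcal S'$, $\mathit{clean}$ costs $1$ and leads from the initial state to $x$ or $y$ with equal probability. From both states, $\mathit{water}$ and $\mathit{pluck}$ return to the initial state.

| | Costs of water, pluck at $x$ | Costs of water, pluck at $y$ | $\hat C$ of clean into $x$, $y$ |
|---|---|---|---|
| $\mathcal S$ | 1, 2 | 4, 3 | 2, 4 |
| $\mathcal S'$ | 3, 4 | 2, 1 | 4, 2 |

In both bots, the normalized costs are $(0,1)$ at $x$ and $(1,0)$ at $y$. Thus $x\approx y$ but $x\not\sim y$. The bots have different costs for entering each of these $\sim$-classes, so their normal forms are not bisimilar as weighted automata. Step 4, however, only compares the average cost of entering the $\approx$-class, which is $3$ in both. Hence $\mathcal S\equiv\mathcal S'$.

Now enable $\mathit{empty}$ at $x$ only, returning to the initial state at cost $5$ in $\mathcal S$ and $7$ in $\mathcal S'$. Its normalized cost is $4$ in both bots. But now $x\not\approx y$, and the earlier difference becomes visible. The task $\{\mathit{clean}\ \mathit{empty}\}$ succeeds with probability $1/2$ in both bots, at conditional costs $6$ and $8$.

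## 6 Related Works

We consider work on services and MDPs first, and then work on probabilistic testing.

**Services and MDPs.** The framework comes from [1] and its later versions, which compute an orchestrator for a given community and task. Substitutability has been studied for non-probabilistic service protocols [20]. Theorem 1 is a direct adaptation of alternating refinement [5]. We know of no earlier characterization of interchangeability for the stochastic objective of [1].

The ingredients of our normal form are known: conditioning on success [4], potential-based shaping [9], and the expectation semiring [8]. Normalizing before merging states is the idea behind weight pushing [10]. Bisimulation minimization of MDPs [18] preserves optimal values, but Section 5 shows that it distinguishes interchangeable services, even after normalization. The new points are the two-level relation and its completeness.

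Batra [21] studies which transition kernels have the same optimal actions for all rewards, on a common labelled state space. In our setting, the state spaces differ and tasks cannot refer to them. Theorem 4 follows the idea of deciding equivalence through parallel decomposition, due to Groote and Moller [12].

**Probabilistic testing.** Larsen and Skou [6] characterized probabilistic bisimilarity by tests that can copy the process; see also [17]. An orchestrator cannot copy a service. For processes that combine nondeterminism and probability, testing without copying is characterized by simulations [15, 16]. Those results do not concern conditional costs.

For reactive processes, Bernardo, Sangiorgi and Vignudelli [7] conjectured that may and must testing coincide, and that nondeterministic and probabilistic tests have the full power of bisimilarity. Theorem 6 proves both statements for finite processes. We are not aware of an earlier proof.

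The real-valued case of Lemma 5 is a finite lattice argument of Stone–Weierstrass type. It is close in spirit to the identification of subjective states from preferences over menus by Dekel, Lipman and Rustichini [19]. Its version over dual numbers determines which costs remain unobservable.

## 7 Discussion and Conclusion

We have determined what LTL$_f$ tasks and partner services can observe about a stochastic service: its initial value, and its normal form up to two-level bisimulation. The resulting test examines neither a task nor a partner, so a replacement or a minimization can be certified once and reused in every composition.

Quantifying over partners is what makes this possible. Comparing two services on all tasks alone is undecidable. A stateless partner can rescale the alternatives offered to the orchestrator, and this exposes enough structure for a polynomial-time test.

Three questions remain. We give no polynomial bound on the size of a distinguishing partner and task. We do not know the complexity of minimization when the resulting costs must be independent of outcomes. Finally, it would be useful to find limited forms of action sharing for which interchangeability of stochastic communities stays decidable.
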